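\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Bivariate innovations for point processes:\\
a short proof by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning framework for point processes of Cronie, Moradi and Biscio rests
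on a theorem which gives the first two moments of an innovation and says when
its mean vanishes. We prove this theorem, for every order and for arbitrary
thinnings, from one observation: given the training set, the validation set has
explicit product densities and the compensator is a constant. The univariate and
bivariate halves of the theorem then become a single computation, and the
characterisation of unbiasedness needs no square-integrability. The second-order
formulas printed in the 2021 preprint are false in general, so we give
counterexamples and prove the corrected formulas. We also give a short proof of
the companion theorem on independent thinning.

\medskip\noindent\textit{Keywords:} Bivariate innovation, Cross-validation,
Georgii--Nguyen--Zessin formula, Papangelou conditional intensity, Product
density, Thinning
\end{abstract}

\section{Introduction}

Cross-validation scores a model on data which were withheld from the fit
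\citep{arlot}. A point process is usually observed once and its points are
dependent, so it is not obvious how to withhold data or how to score a
prediction. \citet{cmb21}, henceforth CMB, proposed to split the process $X$ by
thinning into a validation set $Z$ and a training set $Y=X\setminus Z$. Their
score is a \emph{bivariate innovation}, a sum over $Z$ minus a compensating
integral computed from $Y$. It extends the innovations of \citet{baddeley}.

The main theoretical result of CMB, their Theorem~2, gives the mean and the
second moment of an innovation and identifies the compensator which makes the
mean zero. Their Theorem~1 makes this compensator explicit under independent
thinning. CMB prove Theorem~2 in two separate parts. For univariate innovations
they quote a second-moment identity of \citet{poinas}. For bivariate innovations
they derive an analogous identity by passing from tuples to subsets and back,
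treat the mixed term by removing points from $Y$ and restoring them, and
characterise unbiasedness by $L_2$-projection.

Here we condition on $Y$ at the outset. The compensator becomes a constant, and
$Z$ becomes a point process with known product densities
(Lemma~\ref{l:cond}). The bivariate case is thereby the univariate case, and
there is no mixed term to evaluate. What remains is to square a sum, which we do
by counting partial matchings. Beyond the definitions, the proof uses only basic
measure theory.

The theorem cannot be proved exactly as printed. Its mixed term is wrong and can
make the second moment negative (Remark~\ref{r:cross}). Also, for tuples of two
or more points, its second-order formulas require a permutation invariant domain
(Remark~\ref{r:sym}). We correct the mixed term and allow arbitrary domains. All
other assertions are proved as stated, under the same or weaker assumptions.

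Our tools are classical. Sorting pairs of tuples by their common entries goes
back at least to \citet{hoeffding} and is standard for Poisson U-statistics
\citep[Chapter~12]{lp}. Conditioning one part of an independent splitting on the
other has been studied by \citet{karr}, \citet{nehring}, \citet{rafler} and
\citet{claeys}. The first-order prediction formula for independent thinning is
in \citet[Lemma~1]{nehring} and \citet[Exercise~5.9]{lp}, and the first-order
conditional intensity of such a thinning is in \citet{dv}. The use of the
Georgii--Nguyen--Zessin formula for the marked process is due to CMB. Our
contribution is the reduction to one conditional computation, together with the
corrections.

CMB's work was later published in revised form \citep{cmb24}, with the proofs in
a supplement. \citet{jansson} restate the first-order mean formula and the
characterisation, still under square-integrability, and refer to that supplement
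for the proof. We have not examined the proofs in the supplement, so our
comparisons and corrections concern the 2021 text.

Section~\ref{s:prelim} fixes notation and states the results on thinning.
Section~\ref{s:innov} contains the main theorem and the counterexamples, and
Section~\ref{s:disc} comments on the argument. The proofs are in
Appendix~\ref{s:proofs}. Theorems 1 and 2 and Corollary 1 are numbered as in CMB.

\section{Point process preliminaries}\label{s:prelim}

\subsection{Notation and point process characteristics}

Let $S$ be a complete separable metric space with a $\sigma$-finite reference
measure. We write $\de u$ for integration with respect to this measure or its
powers. Let $\X$ be the space of subsets of $S$ which are finite on bounded sets,
with its usual $\sigma$-algebra. A point process is a random element of $\X$. All
sets and functions are measurable. For $\x\in\X$, let $\x^k_{\neq}$ be the set of
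$k$-tuples of distinct points of $\x$. For a tuple $x$, let $\x\setminus x$ be
$\x$ with the entries of $x$ removed.

The $k$th-order \emph{product density} $\rho_X^{(k)}:S^k\to[0,\infty)$ and
\emph{Papangelou conditional intensity} $\lambda_X^{(k)}\geq0$ of a point process
$X$ are defined by the Campbell formula and the Georgii--Nguyen--Zessin (GNZ)
formula: for all $f\geq0$,
\begin{align}
\E\sum_{x\in X^k_{\neq}}f(x)&=\int_{S^k}f(u)\rho_X^{(k)}(u)\de u,
\label{e:campbell}\\
\E\sum_{x\in X^k_{\neq}}f(x;X\setminus x)
&=\E\int_{S^k}f(u;X)\lambda_X^{(k)}(u;X)\de u.
\label{e:gnz}
\end{align}
See \citet{dvj}. Like CMB, we assume that a characteristic exists whenever it
occurs in the formula under discussion. Conditional expectations are computed
from regular conditional distributions, so they are jointly measurable in any
parameter $u$ and the conditioning variable.

\subsection{Marked point processes and thinning}

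Attach a mark $0$ or $1$ to each point of $X$, by any random mechanism. This
gives a point process $\breve X$ on $S\times\{0,1\}$, where $\{0,1\}$ carries
counting measure. The points with mark $1$ form a \emph{thinning} $Z$ of $X$, and
those with mark $0$ form $Y=X\setminus Z$. For $u\in S^k$, put
\begin{equation}\label{e:r}
\begin{aligned}
\breve\lambda_1^{(k)}(u;\breve X)
&=\lambda_{\breve X}^{(k)}\big((u_1,1),\ldots,(u_k,1);\breve X\big),\\
r_k(u;Y)&=\E\big[\breve\lambda_1^{(k)}(u;\breve X)\,\big|\,Y\big].
\end{aligned}
\end{equation}
The functions $r_k(\cdot;Y)$ are the product densities of $Z$ given $Y$, in the
following sense.

\begin{lemma}\label{l:cond}
For any thinning and any $f:S^k\times\X\to[0,\infty]$,
\[
\E\bigg[\sum_{x\in Z^k_{\neq}}f(x;Y)\,\bigg|\,Y\bigg]
=\int_{S^k}f(u;Y)r_k(u;Y)\de u\quad\text{a.s.}
\]
\end{lemma}

The thinning is \emph{independent}, with retention probability $p:S\to(0,1)$, if
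given $X$ the marks are independent and a point $x$ has mark $1$ with probability
$p(x)$. For $u\in S^n$ we then write $p_n(u)=\prod_{i=1}^np(u_i)$ and
$q_n(u)=\prod_{i=1}^n(1-p(u_i))$.

\begin{thm}\label{t:thin}
Let $Z$ be an independent thinning of $X$ and let $n\geq1$. For any non-negative
or integrable $h:S^n\times\X\to\R$,
\begin{equation}\label{e:pred}
\E\sum_{x\in Z^n_{\neq}}q_n(x)h(x;Y)
=\E\sum_{x\in Y^n_{\neq}}p_n(x)h(x;Y\setminus x).
\end{equation}
Moreover, for almost every $u\in S^n$, almost surely,
\begin{align}
\rho_Z^{(n)}(u)&=p_n(u)\rho_X^{(n)}(u),\label{e:thinrho}\\
\lambda_Z^{(n)}(u;Z)&=p_n(u)\,\E\big[\lambda_X^{(n)}(u;X)\,\big|\,Z\big],
\label{e:thinlambda}\\
r_n(u;Y)&=\frac{p_n(u)}{q_n(u)}\lambda_Y^{(n)}(u;Y).\label{e:thinr}
\end{align}
\end{thm}

\section{Innovations}\label{s:innov}

\subsection{Bivariate and univariate innovations}

\begin{definition}[CMB]
Let $n\geq1$, $A\subseteq S^n$ and $h,\xi:S^n\times\X\to\R$. The \emph{bivariate
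innovation} with test function $h$ is
\[
\I_\xi^h(A;\z,\y)=\sum_{x\in\z^n_{\neq}\cap A}h(x;\y\setminus x)
-\int_Ah(u;\y)\xi(u;\y)\de u,\qquad \z,\y\in\X.
\]
If $h$ and $\xi$ do not depend on their argument in $\X$, the innovation does not
depend on $\y$, and we call it \emph{univariate}.
\end{definition}

We study $\I=\I_\xi^h(A;Z,Y)$. Since $Z$ and $Y$ are disjoint, $Y\setminus x=Y$
in the sum. CMB assume integrability tacitly. To make this explicit, put
\[
H=\sum_{x\in Z^n_{\neq}\cap A}|h(x;Y)|+\int_A|h(u;Y)\xi(u;Y)|\de u.
\]
Formulas for the mean are asserted when $\E H<\infty$, and second-order formulas
when $\E H^2<\infty$. We call $\xi$ \emph{unbiased} if $\E\I=0$ for all $A$ and
$h$ with $\E H<\infty$. In the univariate case, $h$ here ranges over functions of
$u$ alone.

For a permutation $\pi$ of $\{1,\ldots,n\}$, write
$u_\pi=(u_{\pi(1)},\ldots,u_{\pi(n)})$. For $0\leq j\leq n$, define
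\begin{align*}
F(u;\y)&=\frac1{n!}\sum_\pi\1\{u_\pi\in A\}h(u_\pi;\y),\\
F_j(u_1,\ldots,u_{2n-j};\y)
&=F(u_1,\ldots,u_n;\y)\,F(u_1,\ldots,u_j,u_{n+1},\ldots,u_{2n-j};\y).
\end{align*}
If $A$ and $h$ are permutation invariant, and in particular if $n=1$, then $F$ is
simply $\1_Ah$.

\subsection{Properties of bivariate innovations}

\begin{thm}\label{t:main}
Let $Z$ be an arbitrary thinning of $X$, let $Y=X\setminus Z$ and let $n\geq1$.

\smallskip\noindent\textup{(a)} A univariate innovation satisfies
\begin{align}
\E\I&=\int_Ah(u)\big(\rho_Z^{(n)}(u)-\xi(u)\big)\de u,\label{e:meanU}\\
\Var\I&=\sum_{j=0}^nj!\binom nj^2\int_{S^{2n-j}}F_j(u)\rho_Z^{(2n-j)}(u)\de u
-\bigg(\int_Ah(u)\rho_Z^{(n)}(u)\de u\bigg)^2,\label{e:varU}
\end{align}
and $\xi$ is unbiased if and only if $\xi=\rho_Z^{(n)}$ almost everywhere.

\smallskip\noindent\textup{(b)} A bivariate innovation satisfies
\begin{align}
\E\I&=\int_A\E\Big[h(u;Y)\big(\breve\lambda_1^{(n)}(u;\breve X)-\xi(u;Y)\big)\Big]
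\de u,\label{e:meanB}\\
\E[\I^2]&=\sum_{j=0}^nj!\binom nj^2\int_{S^{2n-j}}
\E\Big[F_j(u;Y)\breve\lambda_1^{(2n-j)}(u;\breve X)\Big]\de u\notag\\
&\quad+\int_A\int_A\E\big[h(u;Y)h(v;Y)\xi(u;Y)\xi(v;Y)\big]\de u\de v\notag\\
&\quad-2\int_A\int_A
\E\Big[h(u;Y)h(v;Y)\xi(v;Y)\breve\lambda_1^{(n)}(u;\breve X)\Big]\de u\de v.
\label{e:secondB}
\end{align}
If $\E[\breve\lambda_1^{(n)}(u;\breve X)]<\infty$ for almost every $u$, then
$\xi$ is unbiased if and only if, for almost every $u$,
\[
\xi(u;Y)=\E\big[\breve\lambda_1^{(n)}(u;\breve X)\,\big|\,Y\big]\quad\text{a.s.}
\]

\smallskip\noindent
In both parts, the ``only if'' assertion needs $\E\I=0$ only for bounded,
permutation invariant test functions.
\end{thm}

CMB characterise unbiasedness in (b) assuming that
$\breve\lambda_1^{(n)}(u;\breve X)$ and $h(u;Y)$ are square integrable. Their
version follows from ours, because bounded test functions are square integrable.
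The next two remarks show that our two changes to their formulas are necessary.

\begin{remark}[The mixed term]\label{r:cross}
In the last line of \eqref{e:secondB}, CMB have
$h(v;Y\cup\{u\})\xi(v;Y\cup\{u\})$ in place of $h(v;Y)\xi(v;Y)$. This comes from
writing $Y=(Y\setminus x)\cup x$ for a tuple $x$ which lies in $Z$, not in $Y$.

For a counterexample, let $S=A=[0,1]$ and $n=1$. Let $Y$ and $Z$ be independent
Poisson processes of unit intensity, so that $\breve\lambda_1^{(k)}=1$ for all
$k$. Take $\xi=1$ and $h(u;\y)=2^{\#\y}$. Then $\I=2^{\#Y}(\#Z-1)$, whence
$\E[\I^2]=\E[4^{\#Y}]=e^3$. Formula \eqref{e:secondB} gives
$2e^3+e^3-2e^3=e^3$, whereas the printed formula gives $2e^3+e^3-4e^3=-e^3$.
\end{remark}

\begin{remark}[Symmetry of the domain]\label{r:sym}
CMB state the second-order formulas for every $A\subseteq S^n$ with $\1_Ah$ in
place of $F$. This agrees with our statement when $A$ and $h$ are permutation
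invariant, as for their choice $A=W^n$ with invariant $h$, but it fails in
general.

Let $Z$ be a Poisson process of unit intensity on $[0,2]$, and take $n=2$,
$h=\xi=1$ and $A=[0,1)\times[1,2]$. Then $\I+1$ is a product of two independent
Poisson variables with mean $1$, so $\Var\I=3$. Formula \eqref{e:varU} gives
$1+2+1-1=3$, whereas the printed formula gives $1+4+2-1=6$.
\end{remark}

Inserting \eqref{e:thinrho} and \eqref{e:thinr} into Theorem~\ref{t:main} gives
the weights on which the estimators of CMB are based.

\begin{cor}
If the thinning in Theorem~\ref{t:main} is independent, the conditions for
unbiasedness in \textup{(a)} and \textup{(b)} become, respectively,
\[
\xi(u)=p_n(u)\rho_X^{(n)}(u)\qquad\text{and}\qquad
\xi(u;Y)=\frac{p_n(u)}{q_n(u)}\lambda_Y^{(n)}(u;Y),
\]
almost surely for almost every $u$.
\end{cor}

\section{Discussion}\label{s:disc}

The proof of Theorem~\ref{t:main} uses the GNZ formula once, in
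Lemma~\ref{l:cond}. It treats (a) and (b) together, and the coefficient
$j!\binom nj^2$ appears directly as a number of matchings. It does not depend on
Theorem~\ref{t:thin}.

Conditioning also gives more than the stated formulas. By \eqref{e:condmom}
below, $\Var(\I\mid Y)$ does not involve $\xi$, and when $\E H^2<\infty$,
\[
\E[\I^2]=\E[\Var(\I\mid Y)]
+\E\bigg[\bigg(\int_Ah(u;Y)\big(r_n(u;Y)-\xi(u;Y)\big)\de u\bigg)^2\bigg].
\]
Thus, for a fixed test function, the unbiased choice $\xi=r_n$ also minimises the
expected squared innovation.

The two corrections do not affect the mean formulas or the weights in
Corollary~1. We have not revisited the applications in CMB, which include their
Theorem~3 on the estimation of a constant intensity.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:cond}}

Deleting points with mark $1$ from $\breve X$ leaves $Y$ unchanged. Hence, for
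$D\subseteq\X$, the GNZ formula for $\breve X$, applied to tuples whose marks all
equal $1$, gives
\[
\E\bigg[\1\{Y\in D\}\sum_{x\in Z^k_{\neq}}f(x;Y)\bigg]
=\int_{S^k}\E\Big[\1\{Y\in D\}f(u;Y)\breve\lambda_1^{(k)}(u;\breve X)\Big]\de u.
\]
By \eqref{e:r}, we may replace $\breve\lambda_1^{(k)}(u;\breve X)$ by $r_k(u;Y)$
on the right. Since $D$ is arbitrary, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{t:thin}}

For $g\geq0$ on $S^n\times\X\times\X$, let $\bar g(u;\x)$ be the mean of
$g(u;\y,\z)$ when $(\y,\z)$ is the independent splitting of the fixed
configuration $\x$. Given $X$ and $x\in X^n_{\neq}$, the marks of $x$ are all $1$
with probability $p_n(x)$ and all $0$ with probability $q_n(x)$. They are
independent of $(Y\setminus x,Z\setminus x)$, which is an independent splitting
of $X\setminus x$. Summing over $x$ gives
\begin{align}
\E\sum_{x\in Z^n_{\neq}}g(x;Y,Z\setminus x)
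&=\E\sum_{x\in X^n_{\neq}}p_n(x)\bar g(x;X\setminus x),\label{e:splitZ}\\
\E\sum_{x\in Y^n_{\neq}}g(x;Y\setminus x,Z)
&=\E\sum_{x\in X^n_{\neq}}q_n(x)\bar g(x;X\setminus x).\label{e:splitY}
\end{align}
For $h\geq0$, take $g=q_n(u)h(u;\y)$ in \eqref{e:splitZ} and $g=p_n(u)h(u;\y)$ in
\eqref{e:splitY}. The right-hand sides coincide, which proves \eqref{e:pred}.
Integrable $h$ follow by linearity.

Taking $g=g(u)$ in \eqref{e:splitZ} and using \eqref{e:campbell} gives
\eqref{e:thinrho}. Next take $g=g(u;\z)$, so that
$\bar g(u;X)=\E[g(u;Z)\mid X]$. By \eqref{e:gnz}, the right-hand side of
\eqref{e:splitZ} is then
$\int p_n(u)\E[g(u;Z)\lambda_X^{(n)}(u;X)]\de u$, and conditioning on $Z$ gives
\eqref{e:thinlambda}.

Finally, for $f\geq0$, apply Lemma~\ref{l:cond}, then \eqref{e:pred} with
$h=f/q_n$, then the GNZ formula for $Y$:
\[
\E\int_{S^n}f(u;Y)r_n(u;Y)\de u=\E\sum_{x\in Z^n_{\neq}}f(x;Y)
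=\E\int_{S^n}f(u;Y)\frac{p_n(u)}{q_n(u)}\lambda_Y^{(n)}(u;Y)\de u.
\]
Since $f$ is arbitrary, \eqref{e:thinr} follows.\qed

\subsection{Proof of Theorem~\ref{t:main}}

In case (b), put $V=Y$. In case (a), put $V=\emptyset$ and let $r_k$ stand for
$\rho_Z^{(k)}$. By Lemma~\ref{l:cond} or by \eqref{e:campbell}, in both cases
\begin{equation}\label{e:key}
\E\bigg[\sum_{x\in Z^k_{\neq}}f(x;V)\,\bigg|\,V\bigg]
=\int_{S^k}f(u;V)r_k(u;V)\de u
\end{equation}
for $f\geq0$, and hence whenever $\E\sum|f(x;V)|<\infty$. We suppress the
argument $V$ and write $\I=T-C$, where
\[
T=\sum_{x\in Z^n_{\neq}\cap A}h(x)=\sum_{x\in Z^n_{\neq}}F(x),
\qquad C=\int_Ah(u)\xi(u)\de u.
\]
Note that $C$ is a function of $V$.

\paragraph{Moments.}
Expand $T^2$ as the sum of $F(x)F(x')$ over $x,x'\in Z^n_{\neq}$, and sort the
pairs $(x,x')$ by the set $\{(a,b):x_a=x'_b\}$. This set is a partial matching
between two copies of $\{1,\ldots,n\}$, and there are $j!\binom nj^2$ matchings of
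size $j$. Fix one of them. Listing the shared points, then the other entries of
$x$, then the other entries of $x'$, maps the pairs with this matching
bijectively onto $Z^{2n-j}_{\neq}$. As $F$ is symmetric, $F(x)F(x')$ equals $F_j$
evaluated at this list. Therefore
\[
T^2=\sum_{j=0}^nj!\binom nj^2\sum_{x\in Z^{2n-j}_{\neq}}F_j(x).
\]
Now \eqref{e:key} gives $\E[T\mid V]=M$ and $\E[T^2\mid V]=Q$, where
\[
M=\int_Ah(u)r_n(u)\de u,\qquad
Q=\sum_{j=0}^nj!\binom nj^2\int_{S^{2n-j}}F_j(u)r_{2n-j}(u)\de u.
\]
Since $C$ is constant given $V$,
\begin{equation}\label{e:condmom}
\E[\I\mid V]=M-C,\qquad \Var(\I\mid V)=Q-M^2.
\end{equation}
In case (a), these are \eqref{e:meanU} and \eqref{e:varU}. In case (b), they give
$\E\I=\E[M-C]$ and $\E[\I^2]=\E[Q+C^2-2MC]$. These are \eqref{e:meanB} and
\eqref{e:secondB}, because \eqref{e:r} lets us replace $r_k$ by
$\breve\lambda_1^{(k)}$ under the expectation.

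To justify the rearrangements and the use of Fubini's theorem, run the same
computation with $|h|$ and $|\xi|$. All terms are then non-negative, and
$\E[M+C]=\E H$ and $\E[Q+C^2+2MC]=\E H^2$, which are finite where needed.

\paragraph{Unbiasedness.}
If $\xi=r_n$ almost everywhere, then $M=C$ a.s., so $\E\I=0$. For the converse,
the hypotheses make $r_n$ finite almost everywhere, and we take a version which is
finite everywhere. The weight
\[
w(u;\y)=\Big(1+\sum_\pi\big(r_n(u_\pi;\y)+|\xi(u_\pi;\y)|\big)\Big)^{-1}
\]
is positive, bounded and permutation invariant, and $w\,(r_n+|\xi|)\leq1$. Take
$h(u;\y)=w(u;\y)\1\{\y\in D\}$ with $D\subseteq\X$; in case (a), $D=\X$ suffices.
If $A$ has finite measure, then $\E H<\infty$ by \eqref{e:key}, and so
\[
0=\E\I=\int_{A\times D}w(u;\y)\big(r_n(u;\y)-\xi(u;\y)\big)\de u\,P_V(\mathrm d\y),
\]
where $P_V$ is the law of $V$. A finite signed measure which vanishes on all
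rectangles is zero. By $\sigma$-finiteness, $w\,(r_n-\xi)=0$ almost everywhere
with respect to $\mathrm du\otimes P_V$. As $w>0$, we conclude that $\xi=r_n$
almost everywhere.\qed

\end{document}
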